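# The Largest Globally Convergent Learning Rate of IGO in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Geometric Optimization (IGO) adapts a search distribution by natural gradient steps. For Gaussian distributions with full covariance adaptation and quantile-based weights, the covariance matrix of discrete-time IGO is known to vanish on strongly convex quadratic functions. Convergence of the mean is known only under an assumption on the condition numbers along the trajectory. We determine the largest learning rate at which the mean converges unconditionally. In every dimension and for every quantile level $q<1/2$, it equals $\tau_{\rm crit}(q)=-q\Phi^{-1}(q)/\phi(\Phi^{-1}(q))$. At this rate, and on an interval of rates below it, IGO converges to the optimum from every initial distribution. For $q$ close to $1/2$, the interval is all of $(0,\tau_{\rm crit}(q)]$. Above $\tau_{\rm crit}(q)$ we bound the total progress. The bound shows that in high dimension IGO then fails even if it starts with the inverse Hessian as covariance and the optimum at a typical sampling distance.

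**Keywords:** Information-Geometric Optimization · Evolution Strategies · Premature Convergence · Ehrhard's Inequality · Convergence Analysis

## 1 Introduction

Evolution strategies such as CMA-ES [8] solve black-box problems by repeatedly moving a Gaussian distribution toward its best samples. Their characteristic failure is premature convergence, in which the distribution collapses before it reaches the optimum. A basic task for the theory is to say how fast the distribution can be adapted without this failure.

Information-Geometric Optimization (IGO) [10] gives this question a precise form. Kimura and Akimoto [9] studied infinite-population IGO with full covariance adaptation, truncation at the $q$-quantile and a fixed learning rate $\tau$, on strongly convex quadratic functions. They showed that the covariance matrix always tends to zero. They also showed that the mean tends to the optimum for $\tau<\tau_{\rm crit}(q)$, provided the condition number of the scaled covariance matrix is bounded sufficiently often. They asked for a guarantee without this assumption.

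The value $\tau_{\rm crit}(q)$ comes from linear functions, and the assumption makes a quadratic function look linear to a collapsing distribution. Without it, the distribution can flatten along a level set, whose curvature then stays visible at every scale. In that regime the variance in the descent direction can shrink even when $\tau<\tau_{\rm crit}(q)$. It is therefore not clear in advance that $\tau_{\rm crit}(q)$ is the relevant threshold.

We show that it is. Our contributions are the following.

1. For all $d$ and $q<1/2$, IGO converges from every initial distribution at $\tau=\tau_{\rm crit}(q)$ and on an interval below this value (Proposition 2). Nothing is assumed about the trajectory.
2. For every $\tau>\tau_{\rm crit}(q)$, IGO converges prematurely once $f(m_0)$ exceeds a constant times $\sqrt d\,\lambda_{\max}(AC_0)$ (Proposition 1).

Together these identify the largest globally convergent learning rate. For $q$ near $1/2$ they classify all learning rates (Theorem 1). For smaller $q$, our interval is not shown to extend down to $0$.

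Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the analysis, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Related Work

One line of work concerns linear functions. There, Gaussian estimation of distribution algorithms with truncation selection, which correspond to $\tau=1$, make only bounded progress [7,13]. Ollivier et al. [10] observed that the variance of IGO on a linear function grows or shrinks according to whether $\tau$ is below or above a critical value. This value is $\tau_{\rm crit}(q)$.

A second line concerns convergence on quadratic functions. It includes analyses of the IGO flow [2] and of a natural gradient method with different weights [1]. Gissler [5] proved linear convergence of a finite-population CMA-ES on ellipsoidal functions. That algorithm has a separate step-size control, and the result restricts its learning rates. A recent local result for step-size adaptive strategies likewise requires a sufficiently small learning rate [6]. These results give rates of convergence, which we do not, but they do not locate the largest admissible learning rate.

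The closest work is [9], whose setting and summability estimate we use. We express truncated moments through quadratic forms with two extra degrees of freedom, a classical device [11,12]. We also rely on the inequalities of Ehrhard [4] and of Carbery and Wright [3].

## 3 Information-Geometric Optimization (IGO)

Let $f(x)=x^\top Ax$ on $\mathbb R^d$ with $A\succ0$, and let $P_t=\mathcal N(m_t,C_t)$ with $C_0\succ0$. Let $P_t^\star$ be $P_t$ conditioned on $f$ being at most its $q$-quantile under $P_t$. Denote its mean and covariance by $m_t^\star$ and $C_t^\star$. For $\tau\in(0,1]$, IGO in expectation parameters is
$$
\begin{aligned}
m_{t+1}&=(1-\tau)m_t+\tau m_t^\star,\\
C_{t+1}&=(1-\tau)C_t+\tau C_t^\star+\tau(1-\tau)(m_t^\star-m_t)(m_t^\star-m_t)^\top .
\end{aligned}\tag{1}
$$
These are the mean and covariance of $(1-\tau)P_t+\tau P_t^\star$.

We call $(q,\tau)$ *globally convergent* in dimension $d$ if $(m_t,C_t)\to(0,O)$ for all $A$, $m_0$ and $C_0$. Since (1) commutes with linear changes of variables, we take $A=I$ in all proofs.

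With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$
\alpha=\Phi^{-1}(q),\quad \tau_{\rm crit}(q)=-\frac{\alpha q}{\phi(\alpha)},\quad \eta=\frac{\tau\phi(\alpha)}q,\quad \theta=-\alpha-\eta,\quad \beta=\eta\theta .
$$
Both $\theta=(\tau_{\rm crit}(q)-\tau)\phi(\alpha)/q$ and $\beta$ have the sign of $\tau_{\rm crit}(q)-\tau$.

Let $\sigma_t^2=2\operatorname{Tr}C_t^2+4m_t^\top C_tm_t$ be the variance of $f$ under $P_t$, and let $\gamma_d=\mathcal N(0,I)$. We use three known results.

- **Summability** [9, proof of Proposition 2, and Lemma 1]. For all $q$ and $\tau$, we have $\sum_t\sigma_t<\infty$ and $C_t\to O$, and $f(m_t)$ converges.
- **Ehrhard's inequality** [4]. For nonempty convex sets $B_0,B_1$ and $0<s<1$,
$$\Phi^{-1}\big(\gamma_d((1-s)B_0+sB_1)\big)\ge(1-s)\Phi^{-1}(\gamma_d(B_0))+s\,\Phi^{-1}(\gamma_d(B_1)).$$
- **Anti-concentration** [3]. If $p$ is a quadratic polynomial with $\int p^2\,d\gamma_d\ge1$, then $\gamma_d(|p|\le s)$ is at most an absolute constant times $\sqrt s$.

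## 4 Convergence Analysis of IGO around the Critical Learning Rate

Section 4.1 describes one step exactly. Section 4.2 treats $\tau>\tau_{\rm crit}(q)$, and Section 4.3 proves convergence at and below $\tau_{\rm crit}(q)$.

We drop the index $t$ and mark quantities at time $t+1$ with a prime. The letters $c$ and $L$ denote small and large positive constants that may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

### 4.1 Structure of One Step

Work in an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_j$. Define the *shape* $(\varepsilon_j,e_j)_{j\le d}$ by
$$
\varepsilon_j=\frac{\lambda_j}{\sigma},\qquad e_j=\frac{2\sqrt{\lambda_j}\,m_j}{\sigma},\qquad\text{so that}\quad |e|^2+2\sum_j\varepsilon_j^2=1. \tag{2}
$$
Put $\varepsilon=\max_j\varepsilon_j$ and $\bar\varepsilon=\sum_j\varepsilon_je_j^2$. For $X=m+\sqrt CZ$ with $Z\sim\gamma_d$, the standardized value of $f(X)$ is
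$$Y=\sum_j\big(\varepsilon_j(Z_j^2-1)+e_jZ_j\big).$$
Let $F$ be its distribution function and $k$ its $q$-quantile. Since $Y$ is convex in $Z$, Ehrhard's inequality shows that $\Phi^{-1}\circ F$ is concave where $F>0$.

Let $E\sim\chi^2_2$, and for $s\ge0$ put $(\mathcal R_s\psi)(u)=\mathbb E\,\psi(u+sE)$. With $w(u)=1-\tau+\frac\tau q\mathbb I\{u\le k\}$, define
$$
b(s_1,\dots,s_n)=\mathbb E(\mathcal R_{s_1}\cdots\mathcal R_{s_n}w)(Y),\qquad
K_s(s_1,s_2)=\frac{b(s,s_1,s_2)-b(s,s_1)b(s,s_2)/b(s)}{4s_1s_2}.
$$
We write $K=K_0$ and $b_j=b(\varepsilon_j)$.

For a finite measure $\nu$, define the symmetric matrix $M[\nu]$ by
$$x^\top M[\nu]x=\min_a\int(x\cdot z-a)^2\,\nu(dz).$$
It is superadditive in $\nu$. Let $\nu_s$ have density $(\mathcal R_sw)(Y)$ with respect to $\gamma_d$, and put $M(s)=M[\nu_s]$ and $G=M(0)$. Since $\nu_0$ is the standardized mixture $(1-\tau)P+\tau P^\star$, we have $C'=\sqrt C\,G\sqrt C$.

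**Lemma 1.** *(i) We have $m_j'=b_jm_j$, $O\preceq M(s)\preceq G$, and*
$$M(s)_{ij}=\delta_{ij}\,b(s,\varepsilon_j)+e_ie_jK_s(\varepsilon_i,\varepsilon_j).\tag{3}$$
*(ii) There is a vector $g$ with $|g|\le1$ such that $m'-m=\eta\sqrt C\,g$ and $G\preceq I+\beta gg^\top$.*

*Proof.* (i) For bounded $\psi$ we have $\psi=\mathcal R_s\psi-2s\frac{d}{du}\mathcal R_s\psi$. Gaussian integration by parts in $X_j$ therefore gives, for every polynomial $p$,
$$\mathbb E[X_j\,p(X)\,\psi(Y)]=\mathbb E\big[(m_jp+\lambda_j\partial_jp)(X)\,(\mathcal R_{\varepsilon_j}\psi)(Y)\big].$$
Hence
$$\int X_j\,d\nu_s=m_jb(s,\varepsilon_j),\qquad \int X_iX_j\,d\nu_s=\delta_{ij}\lambda_jb(s,\varepsilon_j)+m_im_jb(s,\varepsilon_i,\varepsilon_j).$$
The formulas follow because $m_j/\sqrt{\lambda_j}=e_j/(2\varepsilon_j)$. Since $w$ is nonincreasing, $\nu_s\le\nu_0$, and so $M(s)\preceq G$.

(ii) Let $B=\{z:Y\le k\}$. By Ehrhard's inequality, $x\mapsto\Phi^{-1}(\gamma_d(B-x))$ is concave. Let $g$ and $\mathcal H\preceq O$ be its gradient and Hessian at $0$. Differentiating $\gamma_d(B-x)$ twice gives
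$$q\,\mathbb E[Z\mid B]=\phi(\alpha)g,\qquad q\,(\mathbb E[ZZ^\top\mid B]-I)=\phi(\alpha)(\mathcal H-\alpha gg^\top).$$
Thus $\nu_0$ has mean $\eta g$ and covariance $G=I+\eta\mathcal H+\beta gg^\top$. Among sets of measure $q$, half-spaces maximize the norm of the first moment, so $|g|\le1$. ∎

Part (ii) uses only convexity of the selected region. In particular, for $\tau\ge\tau_{\rm crit}(q)$ the covariance cannot grow in any direction.

**Lemma 2.** *For $s\in(0,1]$ we have $1-b(s)\asymp\tau s$, $b(s)\gtrsim1$ and $K(s,s)\le L\tau$. The constants depend only on $q$, locally uniformly, and not on $d$.*

*Proof.* Let $k_1<k_2<k<k_3$ be the quantiles of $Y$ at levels $q/4$, $q/2$, $q$ and $(1+q)/2$. They are bounded by Chebyshev's inequality, and their gaps are $\gtrsim1$ by anti-concentration. By concavity, the slope of $\Phi^{-1}\circ F$ is $\gtrsim1$ to the left of $k$ and $\lesssim1$ on $[k_2,k]$. Hence $F(k)-F(k-u)\asymp\min(u,1)$ for $u\ge0$.

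Write $b=1-\tau+\tau a$, so that $a(s)=\mathbb EF(k-sE)/q$. Then $1-a(s)\asymp s$ and $a(s)\ge\frac12\Pr(E\le k-k_2)$. Since $F$ is log-concave, $a(s,s)\le a(s)^2$. This gives $b(s,s)-b(s)^2\le\tau(1-\tau)(1-a(s))^2$. ∎

### 4.2 Premature Convergence above the Critical Learning Rate

When $\beta<0$, every movement of the mean costs variance that is never restored. This limits the total progress.

**Proposition 1.** *Let $q\in(0,1)$ and $\tau\in(0,1]$ with $\tau>\tau_{\rm crit}(q)$. There is a constant $L=L(q,\tau)$ such that, for all $d$, $A$, $C_0$ and $m_0\ne0$,*
$$
\frac{\lim_tf(m_t)}{f(m_0)}\ \ge\ 1-L\left[r^{-1/2}+\Big(\frac{\sqrt d}{r}\Big)^{2/3}\right],\qquad r=\frac{f(m_0)}{\lambda_{\max}(AC_0)}.
$$

*Proof.* Put $v=\sqrt{m^\top Cm}$, $n=\sqrt{\operatorname{Tr}C^2}$ and $\pi=|m|^2-|m'|^2$. By Lemmas 1 and 2, $\pi\asymp v^2/\sigma\asymp m'\cdot(m-m')$. Lemma 1(ii) gives
$$v'^2\le m'^\top Cm'-|\beta|\eta^{-2}\big(m'\cdot(m-m')\big)^2\le v^2-c\pi^2 .$$
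Hence $v-v'\gtrsim\pi v/\sigma=\pi|e|/2$.

Since $C'\preceq C$, we have $n'^2\le\operatorname{Tr}(CC')=\sum_j\lambda_j^2G_{jj}$. Here $G_{jj}\le1$, and also $G_{jj}\le1-c\varepsilon_j+Le_j^2$ by (3) and Lemma 2.

Let $\mathcal J=\{j:c\varepsilon_j>2Le_j^2\}$. Then $\sum_{j\notin\mathcal J}\varepsilon_j^2\lesssim|e|^4$. If $|e|$ is below a small constant, (2) gives $\sum_{\mathcal J}\varepsilon_j^2\ge1/4$, and hence $\sum_{\mathcal J}\varepsilon_j^3\gtrsim d^{-1/2}$. In that case $n-n'\gtrsim\sigma/\sqrt d$, so
$$(v-v')^2(n-n')\gtrsim\pi^3/\sqrt d .$$
Otherwise $\pi\lesssim v-v'$. Summing over $t$ and applying Hölder's inequality,
$$\sum_t\pi_t\lesssim v_0+d^{1/6}v_0^{2/3}n_0^{1/3}.$$
It remains to insert $v_0^2\le\lambda_{\max}(C_0)f(m_0)$ and $n_0\le\sqrt d\,\lambda_{\max}(C_0)$. ∎

For example, let $C_0=A^{-1}$ and $f(m_0)=d$, so that the optimum is as far from $m_0$ as a typical sample. Then the whole run removes only a fraction $O(d^{-1/3})$ of $f(m_0)$.

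### 4.3 Convergence of the Mean Vector

Fix $d$ and $q_0\in(0,1/2)$. In this subsection $q\in[q_0,1/2)$, $\tau>0$ and $0\le\theta\le\theta_0$, where $\theta_0\le1$ is small and is chosen last. All constants depend only on $d$ and $q_0$.

We have $\beta\asymp\tau\theta$, and we may assume $\beta\le1$. Mills' inequality gives $\tau_{\rm crit}<1$ on $[q_0,1/2]$, so
$$cI\preceq(1-\tau)I\preceq G\preceq(1+\beta)I.$$

The proof is by contradiction. If the mean stalls, then $C^{-1}m$ blows up. We construct two quantities that measure this blow-up, each of which dissipates what the other can gain. A weighted sum of them must then stay bounded.

We first need two facts about $K$. They are proved in Appendices A and B.

**Lemma 3.** *(i) The functions $(1-b)/\tau$ and $K_s/\tau$ are smooth, with uniformly bounded derivatives, in their arguments in $[0,1]$ and in the shape. This includes shapes with some $\varepsilon_j=0$. Moreover, $-db/ds\asymp\tau$, the function $sb(s)$ is increasing, and $K_s(s_1,0)=K(s,s_1)/b(s)$.*

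*(ii) For $s,s_1\in[0,\varepsilon]$,*
$$K(s,s_1)=\beta+O(\tau\varepsilon),\qquad K(0,0)=\beta+O(\tau\bar\varepsilon+\tau\varepsilon^2),$$
$$K(s,0)/b(s)-K(0,0)=(1-b(s))\,\xi(s),\qquad \xi(s)=1-\theta^2+O(\varepsilon).$$

**Lemma 4.** *If $\varepsilon_j\in\{0,\varepsilon\}$ and $\varepsilon_je_j=0$ for all $j$, then $1+|e|^2K(0,0)\ge b(\varepsilon)$.*

In Lemmas 5–7 we suppose that $f(m_t)$ has a positive limit. After rescaling, $|m_t|\to1$. We consider only large $t$, so that $|m|\asymp1$ and $\sigma$ is as small as we wish. Define
$$
h=C^{-1}m,\qquad D=m\cdot h,\qquad h_\perp=h-\frac{D}{|m|^2}m,\qquad \omega=\frac{C^{-1/2}m}{\sqrt D}.
$$
In standardized coordinates, the unit vector $\omega$ points away from the optimum, while $e$ points along the gradient. Write $e=e_0\omega+e_\perp$ with $e_\perp\perp\omega$, and put $y=|e_\perp|$. Then
$$
e_0=\frac{2|m|^2}{\sigma\sqrt D},\qquad \sqrt C\,h_\perp=-\frac{\sqrt D}{e_0}\,e_\perp,\qquad y^2\le1-e_0^2\lesssim y^2+\varepsilon. \tag{4}
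$$
Since $e_0\le1$, we have $\varepsilon_j\omega_j=e_j/(2\sqrt D)=O(\sigma)$. Hence, for every function $\psi$ with bounded derivative,
$$\big(\psi(\varepsilon_j)\omega_j\big)_j=\psi(0)\,\omega+O(\sigma).\tag{5}$$

Put $\kappa(s)=\big(e_jK(s,\varepsilon_j)/b(s)\big)_j$. By (3), (5) and Lemma 3(i),
$$M(s)\omega=b(s)\omega+e_0\kappa(s)+O(\sigma).\tag{6}$$
Finally, let $x=G^{-1}\operatorname{diag}(b_j)\,\omega$, and write $x=x_0\omega+x_\perp$ with $x_\perp\perp\omega$. Then
$$
h'=\sqrt D\,C^{-1/2}x,\qquad Gx=\omega+O(\sigma),\qquad x_0\asymp1,\qquad D'/D=x_0+O(\sigma).\tag{7}
$$

The next lemma is the key identity. Up to a multiple of $m'$, one step multiplies each coordinate of $h_\perp$ by a covariance under the smaller measure $\nu_{\varepsilon_j}$.

**Lemma 5.** *There are $\gamma=x_0+O(\sigma)$ and $r_j=x^\top M(\varepsilon_j)\omega+O(\sigma)$ such that*
$$h'_j-\gamma\frac{D}{|m|^2}m'_j=r_j\,h_{\perp,j}\qquad(j=1,\dots,d).$$

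*Proof.* By (3), row $j$ of $Gx=\operatorname{diag}(b_j)\omega$ reads $x_j=\omega_j-e_j\,\kappa(\varepsilon_j)\cdot x$.

Put $s_*=e_0/(2\sqrt D)=O(\sigma)$, so that $\omega_j=s_*e_j/(e_0\varepsilon_j)$. Let $J(s)=e_0\,\kappa(s)\cdot x+\gamma b(s)$, with $\gamma$ chosen so that $J(s_*)=1$. Let $r_j$ be the divided difference of $sJ(s)$ at $s_*$ and $\varepsilon_j$. Then
$$x_j-\gamma\frac{b_je_j}{e_0}=\frac{e_j}{e_0\varepsilon_j}\big(s_*-\varepsilon_jJ(\varepsilon_j)\big)=r_j\Big(\omega_j-\frac{e_j}{e_0}\Big).$$
Multiplying by $\sqrt{D/\lambda_j}$ gives the identity.

The function $J$ has bounded derivative, so $J(0)=1+O(\sigma)$ and $r_j=J(\varepsilon_j)+O(\sigma)$. By (6) and (7), we also have $x_0+e_0\,\kappa(0)\cdot x=1+O(\sigma)$. Hence $\gamma=x_0+O(\sigma)$, and (6) gives the formula for $r_j$. ∎

Let $R=e_0^2/|e|^2$ be the squared cosine of the angle between $e$ and $\omega$. We abbreviate
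$$\mathcal E=\tau\theta(y^2+\varepsilon)+\sigma.$$
Given $\delta\in(0,1)$, call a step *oblique* if $\sum_j\varepsilon_je_{\perp,j}^2\ge\delta\varepsilon$, and *aligned* otherwise. In an oblique step $y^2\ge\delta$. In an aligned step $\bar\varepsilon\le\delta\varepsilon+L\sigma$, by (5).

**Lemma 6.** *For small $\theta_0$,*
$$\log(D'/D)\le-\beta/2+L\tau e_0^2(\bar\varepsilon+\varepsilon^2)+L\mathcal E,\tag{8}$$
$$|h'_\perp|^2\le(1+L\sigma)|h_\perp|^2+\tau\sigma D^2\big(-cy^4+L\varepsilon^2e_0^2\big),\tag{9}$$
$$R'\ge R-L\mathcal E+c_\delta\,\tau\varepsilon e_0^2\;\mathbb I\{\text{oblique}\}.\tag{10}$$
*Only $c_\delta>0$ depends on $\delta$.*

*Proof.* Insert $e=e_0\omega+e_\perp$ in the definition of $\kappa$. By (5) and Lemma 3, for $s\le\varepsilon$,
$$
\begin{aligned}
\kappa(0)&=e_0K(0,0)\,\omega+O(\tau(\theta+\varepsilon)y)+O(\sigma),\\
\kappa(s)-\kappa(0)&=(1-b(s))\big(e_0\xi(s)\,\omega+O(y)\big)+O(\sigma).
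\end{aligned}\tag{11}
$$
By (5) again, the error terms containing $y$ can be taken orthogonal to $\omega$.

By (7), $x_\perp^\top Gx_\perp=-x_0\,x_\perp^\top G\omega+O(\sigma|x_\perp|)$. With (6) and (11), this yields
$$|x_\perp|\lesssim\tau(\theta+\varepsilon)e_0y+\sigma.\tag{12}$$

*Proof of (8).* Expanding $x^\top G\omega=1+O(\sigma)$ gives
$$x_0\big(1+e_0^2K(0,0)\big)=1+O\big(\tau^2(\theta+\varepsilon)^2e_0^2y^2\big)+O(\sigma).\tag{13}$$
The factor $1+e_0^2K(0,0)=\omega^\top G\omega+O(\sigma)$ is of order one, so we may take logarithms. Now use (7), the expansion of $K(0,0)$, and
$$\log(1+\beta e_0^2)\ge\beta e_0^2/2\ge\beta/2-L\mathcal E.$$

*Proof of (9).* We have $1-r_j=x^\top(G-M(\varepsilon_j))\omega+O(\sigma)$. By (6), (11) and (12),
$$1-r_j=(1-b_j)t_j+O(\sigma),\qquad t_j=x_0\big(1-e_0^2\xi(\varepsilon_j)\big)+O\big((\theta+\varepsilon)e_0^2y^2\big).$$
Since $\xi\le1+L\varepsilon$ and $\theta_0$ is small, $t_j\ge cy^2-L\varepsilon e_0^2$. By (13), also $t_j=1+O(e_0^2+\sigma)$. Therefore
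$$
\begin{aligned}
r_j^2&=1-(1-b_j)\big[(1+b_j)t_j-(1-b_j)t_j(t_j-1)\big]+O(\sigma)\\
&\le1-(1-b_j)(cy^2-L\varepsilon e_0^2)+L\sigma .
\end{aligned}
$$
Since $|h_\perp'|$ is the distance from $h'$ to the line $\mathbb Rm'$, Lemma 5 gives $|h'_\perp|^2\le\sum_jr_j^2h_{\perp,j}^2$. By (4) and Lemma 2, $\sum_j(1-b_j)h_{\perp,j}^2\asymp\tau\sigma D^2y^2$. Applying Young's inequality to $\varepsilon e_0^2y^2$ gives (9).

*Proof of (10).* Put
$$\varrho=\frac1R-1=\frac{y^2}{e_0^2}=\frac{D}{|m|^4}\min_a\,(m-ah)^\top C(m-ah).$$
In the same formula for $\varrho'$, take $a=|m|^2/(\gamma D)$. We have $C'\preceq(1+\beta)C$ and $|m'|=|m|+O(\sigma)$. Lemma 5, (4) and (7) then give
$$\varrho'\le(1+\beta)(1+L\sigma)\sum_j\frac{r_j^2}{x_0}\,\frac{e_{\perp,j}^2}{e_0^2}.$$

Let $\Delta_j=\omega^\top(G-M(\varepsilon_j))\omega\ge0$. The Cauchy–Schwarz inequality for $M(\varepsilon_j)\preceq G$ gives
$$r_j^2\le(x^\top Gx)\,(\omega^\top M(\varepsilon_j)\omega)+L\sigma\le x_0(1+\beta-\Delta_j)+L\sigma .$$
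Hence $\varrho'\le(1+L\beta+L\sigma)\varrho-e_0^{-2}\sum_j\Delta_je_{\perp,j}^2$.

By convexity, $R'\ge R-R^2(\varrho'-\varrho)$. Since $R\ge e_0^2$ and $R^2\varrho\le1-R\lesssim y^2+\varepsilon$, we obtain
$$R'\ge R-L\mathcal E+e_0^2\sum_j\Delta_je_{\perp,j}^2 .$$

It remains to bound the sum in an oblique step. There are two cases.

- By (6) and (11), $\Delta_j\ge(1-b_j)(y^2-L\varepsilon)-L\sigma$. If $L\varepsilon\le\delta/2$, the sum is therefore at least $c\delta^2\tau\varepsilon-L\sigma$.
- Otherwise $\varepsilon\gtrsim\delta$, and we use $\Delta_j\ge\omega^\top M[\nu_0-\nu_{\varepsilon_j}]\omega$. The image of $\nu_0-\nu_{\varepsilon_j}$ under $z\mapsto\omega\cdot z$ has mass $\gtrsim\tau\varepsilon_j$ and Lebesgue density $\lesssim\tau$. Thus $\Delta_j\gtrsim\tau\varepsilon_j^3$. By Hölder's inequality, the sum is $\gtrsim\tau\delta^3\varepsilon^3\gtrsim\delta^5\tau\varepsilon$. ∎

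The second quantity compensates for the positive term in (9). It is $\lambda_{\max}D^2$, corrected by a bounded factor.

**Lemma 7.** *There is a function $Q=Q(m,C)\asymp\lambda_{\max}D^2$ such that, for small $\theta_0$,*
$$Q'\le(1+L\sigma)Q+\tau\sigma D^2\big(-c\varepsilon^2e_0^2+L\theta y^4\big).\tag{14}$$

*Proof.* We choose constants $\varepsilon_0,N,\delta,N_1,N_2$ in this order, with $\delta\le\varepsilon_0$. Put
$$v=\sqrt{m^\top Cm},\qquad \rho_j=\frac{\lambda_j}{\lambda_{\max}},\qquad T=\sum_j\rho_j,\qquad \mathcal A=\sum_j\rho_j(1-\rho_j),$$
and define
$$
S=\frac{\lambda_{\max}}{2v}\exp(-NT)=\frac{\varepsilon}{|e|}\exp(-NT),\qquad \Gamma=(\varepsilon_0^{-1/2}-S)_+,
$$
$$
\Psi=R\,(N_1+\Gamma),\qquad Q=\lambda_{\max}D^2\exp(-N_2\Psi).
$$
Since $\Psi$ is bounded, $Q\asymp\lambda_{\max}D^2=\sigma\varepsilon D^2$.

**1. Eigenvalues in an aligned step.** By (3), $C'-\operatorname{diag}(b_j\lambda_j)$ has entries $\sigma\sqrt{\varepsilon_i\varepsilon_j}\,e_ie_jK(\varepsilon_i,\varepsilon_j)$. Its norm and the absolute value of its trace are at most $\sigma\bar\varepsilon(\beta+L\tau\varepsilon)$. Since $\bar\varepsilon\le\varepsilon$, $sb(s)$ is increasing and $-db/ds\asymp\tau$, we get
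$$
\frac{\lambda'_{\max}}{\lambda_{\max}}\le b(\varepsilon)+\beta+L(\tau\delta\varepsilon+\sigma),\qquad T'\ge T+c\tau\varepsilon\mathcal A-L(\beta+\tau\delta\varepsilon+\sigma).\tag{15}
$$
By (8) and (15), $\log(\lambda_{\max}D^2)$ changes by at most $-c\tau\varepsilon+L\tau\varepsilon(\delta+\varepsilon e_0^2)+L\mathcal E$.

In every step, aligned or not, we have $\lambda'_{\max}\le(1+\beta)\lambda_{\max}$. So for small $\varepsilon_0$,
$$
\log\frac{\lambda'_{\max}D'^2}{\lambda_{\max}D^2}\le L\mathcal E+\begin{cases}-c\tau\varepsilon&\text{if the step is aligned and }\varepsilon e_0^2\le\varepsilon_0,\\ L\tau\varepsilon e_0^2&\text{always.}\end{cases}\tag{16}
$$

**2. The quantity $S$ in an aligned step.** Suppose that $S\le\varepsilon_0^{-1/2}$. By (2), $|e|$ is then bounded below in terms of $\varepsilon_0$ and $N$. The ratio $v'^2/v^2$ is of order one, and (3) gives
$$v'^2/v^2=1+|e|^2K(0,0)+O(\tau\bar\varepsilon/|e|^2).$$

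If $\varepsilon\le\varepsilon_0$, use $K(0,0)\ge-L\tau(\bar\varepsilon+\varepsilon^2)$. With (15),
$$\log(S'/S)\le-c\tau\varepsilon+L\tau\varepsilon\varepsilon_0+L_N(\beta+\tau\delta\varepsilon+\sigma).$$
Here and in the next case, only $L_N$ depends on $\varepsilon_0$ and $N$.

If $\varepsilon>\varepsilon_0$, we may assume $\sigma\le\delta\varepsilon_0$. Then $\sum_{\rho_j\ge1/2}e_j^2\le2\bar\varepsilon/\varepsilon\lesssim\delta$. Replace $(\varepsilon_j,e_j)$ by $(\varepsilon,0)$ when $\rho_j\ge1/2$ and by $(0,e_j)$ otherwise, and renormalize. This moves the shape by $O(\mathcal A+\sqrt\delta)$ to a shape covered by Lemma 4. By Lemma 3(i),
$$1+|e|^2K(0,0)\ge b(\varepsilon)-L\tau(\mathcal A+\sqrt\delta).$$
With (15), this gives
$$\log(S'/S)\le\tfrac12\log b(\varepsilon)+L\tau(\mathcal A+\sqrt\delta)-cN\tau\varepsilon_0\mathcal A+L_N(\beta+\tau\delta\varepsilon+\sigma).$$

Now fix $\varepsilon_0$ small, then $N$ large enough to absorb the term $L\tau\mathcal A$, and then $\delta$ small. In both cases,
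$$\log(S'/S)\le-c\tau\varepsilon+L(\beta+\sigma).$$
Since $S\lesssim\varepsilon$, it follows that $\Gamma'\ge\Gamma+c\tau\varepsilon S-L\mathcal E$.

If instead $S>\varepsilon_0^{-1/2}$, then $\Gamma'\ge0=\Gamma$.

**3. The quantity $\Psi$.** We have
$$\Psi'-\Psi=(R'-R)(N_1+\Gamma')+R(\Gamma'-\Gamma).$$

In an oblique step $|e|^2\ge\delta$, so $R\lesssim e_0^2$ and $S\lesssim\varepsilon$. Both $G$ and $\operatorname{diag}(b_j)$ equal $I+O(\tau\varepsilon+\beta)$, so $\Gamma'\ge\Gamma-L\tau\varepsilon-L\mathcal E$. By (10), for large $N_1$,
$$\Psi'\ge\Psi+\tau\varepsilon e_0^2-L\mathcal E .$$

In an aligned step, (10) and Step 2 give $\Psi'\ge\Psi-L\mathcal E$. If moreover $\varepsilon e_0^2>\varepsilon_0$, then $R\ge\varepsilon_0$ and $\varepsilon_0\exp(-Nd)\le S\le\varepsilon_0^{-1/2}$. In that case $\Psi'\ge\Psi+c\tau\varepsilon-L\mathcal E$.

**4. Conclusion.** Take $N_2$ large. By (16) and Step 3,
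$$
\log(Q'/Q)\le L\mathcal E-\begin{cases}c\tau\varepsilon e_0^2&\text{in an oblique step},\\ c\tau\varepsilon&\text{in an aligned step}.\end{cases}
$$
Exponentiate and multiply by $Q\asymp\sigma\varepsilon D^2$. The term $\mathcal E$ contributes at most $L\sigma Q+L\tau\sigma D^2\,\theta\varepsilon(y^2+\varepsilon)$.

In an oblique step, $\varepsilon(y^2+\varepsilon)\lesssim y^4$. In an aligned step, $\varepsilon(y^2+\varepsilon)\lesssim y^4+\varepsilon^2$, and $L\theta\varepsilon^2$ is absorbed by $-c\varepsilon^2$ for small $\theta_0$. This proves (14). ∎

**Proposition 2.** *For every $d$ and $q_0\in(0,1/2)$ there is $\theta_0>0$ such that $(q,\tau)$ is globally convergent whenever $q\in[q_0,1/2)$, $\tau>0$ and*
$$\tau_{\rm crit}(q)-\theta_0\,q/\phi(\alpha)\le\tau\le\tau_{\rm crit}(q).$$

*Proof.* We know that $C_t\to O$ and that $f(m_t)$ converges. Suppose that the limit is positive, and put $U=|h_\perp|^2+N_3Q$.

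Choose $N_3$ so large that the $\varepsilon^2e_0^2$ terms from (9) and (14) have a nonpositive sum. Then choose $\theta_0$ so small that the same holds for the $y^4$ terms. This gives $U_{t+1}\le(1+L\sigma_t)U_t$ for all large $t$. Since $\sum_t\sigma_t<\infty$, the sequence $U_t$ is bounded.

On the other hand, $D\ge|m|^2/\lambda_{\max}$, so $U_t\gtrsim1/\lambda_{\max}(C_t)\to\infty$. This contradiction shows that $m_t\to0$. ∎

Combining the two propositions gives the main result.

**Theorem 1.** *Consider the update (1) on strongly convex quadratic functions in any dimension $d$.*

1. *For every $q\in(0,1/2)$, the largest globally convergent learning rate exists and equals $\tau_{\rm crit}(q)$. There is $\tau_0(q,d)<\tau_{\rm crit}(q)$ such that every $\tau\in(\tau_0(q,d),\tau_{\rm crit}(q)]$ is globally convergent.*
2. *There is $q_d<1/2$ such that, for $q\in[q_d,1)$ and $\tau\in(0,1]$, the pair $(q,\tau)$ is globally convergent if and only if $\tau\le\tau_{\rm crit}(q)$. In particular, no learning rate is globally convergent for $q\ge1/2$.*

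*Proof.* Proposition 1 with large $r$ excludes every $\tau>\tau_{\rm crit}(q)$. Proposition 2 then gives the first statement. For the second, take $q_0=1/4$ and choose $q_d\in[1/4,1/2)$ with $|\Phi^{-1}(q_d)|\le\theta_0$. For $q\in[q_d,1/2)$ and $0<\tau\le\tau_{\rm crit}(q)$, we have $0\le\theta\le|\alpha|\le\theta_0$. ∎

## 5 Conclusion

The critical learning rate computed from linear functions is exactly the largest rate at which full-covariance IGO solves every strongly convex quadratic problem from every initialization. At that rate the covariance never grows in any direction, yet the mean reaches the optimum however small or anisotropic the initial covariance is. At any larger rate, IGO fails in high dimension even from a well-scaled start.

Two questions remain. First, for $q<q_d$ we have not covered the whole interval $(0,\tau_{\rm crit}(q))$. Our constant $\theta_0$ is not explicit and depends on $d$, and the proof needs it to be small in (9), in (14) and in their combination. Second, the argument gives no rate of convergence and does not show that $C_t$ becomes proportional to $A^{-1}$.

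## A Proof of Lemma 3

In both appendices, primes denote derivatives.

**1. Smoothness of $F$ near the quantile.** We let the variance of $Y$ range over $[1/2,2]$, so that the coordinates of the shape can be varied freely. By the proof of Lemma 2, $F(k-3c)\ge q/2$ for a uniform $c>0$. So there is a point $z_0$ with $|z_0|\le L$ and $Y(z_0)\le k-3c$. By convexity,
$$|\nabla Y(z)|\ge\frac{c}{|z|+L}\qquad\text{on }\{Y\ge k-2c\}.$$

Let $\psi$ be a smooth step function vanishing on $(-\infty,0]$, and let $u\ge k-c$. Every derivative of $\mathbb E\,\psi(Y-u)$ in $u$ and the shape is a sum of terms $\mathbb E[p(Z)\psi^{(n)}(Y-u)]$ with $p$ a polynomial. Integration by parts gives
$$\mathbb E[p\,\psi^{(n)}(Y-u)]=\mathbb E[(Z\cdot V-\operatorname{div}V)\,\psi^{(n-1)}(Y-u)],\qquad V=\frac{p\,\nabla Y}{|\nabla Y|^2}.$$
On iterating, the coefficients keep polynomial growth on $\{Y\ge k-2c\}$. Each term is therefore at most $L\sup|\psi|$.

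Letting $\psi$ tend to an indicator shows that $F$ is jointly smooth for $u>k-c$, with bounded derivatives. Since $F'(k)\gtrsim1$, the quantile $k$ is smooth as well.

**2. Smoothness of $b$ and $K_s$.** Take a smooth cutoff $\psi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes beyond $c/2$. Then
$$
q\,a(s)=\mathbb E[\psi(sE)F(k-sE)]+\mathbb E\int_0^{(k-Y)_+}(1-\psi(u))\frac{\exp(-u/2s)}{2s}\,du .
$$
Both terms are smooth in the shape and in $s\in[0,1]$.

We have $s_1\mathcal R_{s_1}-s_2\mathcal R_{s_2}=(s_1-s_2)\mathcal R_{s_1}\mathcal R_{s_2}$. Hence $b(s_1,\dots,s_n)$ is the divided difference of $s^{n-1}b(s)$. It is therefore smooth, and $(sb)'=b(s,s)>0$. The numerator of $K_s$ is $\tau$ times a smooth function that vanishes when $s_1=0$ or $s_2=0$. So $K_s/\tau$ is smooth.

The formula $a(s)=\mathbb E[1-\exp(-(k-Y)/2s)\mid Y\le k]$ gives $a'(s)<0$ for $s>0$. Also $a'(0)=-2F'(k)/q<0$. By compactness, $-b'\asymp\tau$.

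At $s_2=0$, the relation $2s(\mathcal R_sw)'=\mathcal R_sw-w$ gives
$$\partial_{s_2}b(s,s_1,s_2)=\frac{b(s,s_1)-b(s_1)}s,\qquad \partial_{s_2}b(s,s_2)=\frac{b(s)-1}s.$$
Substituting these in the definition of $K_s$ yields $K_s(s_1,0)=K(s,s_1)/b(s)$.

**3. The expansions.** Let $H_n$ be the $n$-th derivative of $u\mapsto\tau F(k-u)/q$ at $0$. Taylor expansion gives
$$b(s)=1+2sH_1+O(\tau s^2),\qquad K(s,0)=H_2-H_1^2+2s(H_3-H_1H_2)+O(\tau s^2).$$
The function $\xi$ is smooth by part (i), and $\xi(0)=-(H_3-2H_1H_2+H_1^3)/H_1$.

At $\varepsilon=0$ we have $F=\Phi$, so $H_1=-\eta$, $H_2=-\alpha\eta$ and $H_3=\eta(1-\alpha^2)$. Thus $K(0,0)=\beta$ and $\xi(0)=1-\theta^2$ there. The estimates with errors $O(\tau\varepsilon)$ and $O(\varepsilon)$ follow from smoothness.

Finally, at $\varepsilon=0$ and $|e|=1$ we have $\partial F(u)/\partial\varepsilon_j=-e_j^2(u^2-1)\phi(u)$. By (2), $|e|=1+O(\varepsilon^2)$. Hence $F-\Phi=O(\bar\varepsilon+\varepsilon^2)$ in $C^2$ near $k$, which gives the estimate for $K(0,0)$. ∎

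## B Proof of Lemma 4

The notation in this appendix is local. The claim is immediate if $e=0$. If $\varepsilon=0$, it reads $\beta\ge0$. Otherwise, after an affine change, $Y=Z+\lambda\chi^2_n$ with a scalar standard normal $Z$, an integer $n\ge1$ and $\lambda=\varepsilon/|e|$.

Let $F$ and $p$ be the distribution function and density of $Y$, and let $\tilde p$ be the density of $Z+\lambda\chi^2_{n+2}$. Define the following functions of $u$:
$$H=\Phi^{-1}\circ F,\qquad \omega=-HH',\qquad B=\omega-p'/p=-H''/H',$$
$$y=\tilde p/p,\qquad a=2\lambda y,\qquad W=na^2/2,\qquad \zeta=\tilde p'/\tilde p,\qquad t=-\zeta'.$$
At the quantile,
$$|e|^2K(0,0)=\frac{\tau p}q\Big(\frac{p'}p-\frac{\tau p}q\Big),\qquad 1-b(\varepsilon)=\frac{\tau p}q\,a,\qquad \frac{\tau p}q\le\frac{\tau_{\rm crit}\,p}q=\omega .$$
It therefore suffices to prove that $B\le a$ wherever $H<0$.

We have $t\ge0$ because $\tilde p$ is log-concave. We have $t\le1$ because $1-t$ is the conditional variance of $Z$ given $Z+\lambda\chi^2_{n+2}=u$. The identities $p=\tilde p+2\lambda\tilde p'$ and $up=-p'+n\lambda\tilde p$ give
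$$a\zeta=1-y,\qquad a'=a^2t,\qquad p'/p=\zeta-at=n\lambda y-u.$$
Differentiating the last relation, we obtain
$$(p'/p)'=Wt-1,\qquad t'=\frac{1-(1+W)t}{a}-at^2 .$$

**1. We have $Wt+a^2\ge W/(1+W)$.** Put $\Xi=(1+W)t+a^2$. Since $W$ and $a$ are nondecreasing and $t\le1$,
$$\Xi'\ge(1+W)t'\ge(1+W)(1-\Xi)/a .$$
If $\Xi(u_0)<1$, then $\Xi'\ge(1-\Xi(u_0))/a(u_0)$ on $(-\infty,u_0]$. This contradicts $\Xi\ge0$. So $\Xi\ge1$, and $Wt+a^2\ge(W+a^2)/(1+W)$.

**2. Where $H<0$, we have $\zeta>0$ and $H^2\le\zeta^2(1+W/y)$.** Fix such a point $u$. For $z>-1/(2\lambda)$, define the concave function
$$\Lambda(z)=-zu-\log\mathbb E\exp(-zY)=-zu-\frac{z^2}2+\frac n2\log(1+2\lambda z).$$
The concave function $H$ lies below its tangent at $u$. Hence $Y$ stochastically dominates $\mathcal N(u-H/H',\,1/H'^2)$, which gives $\Lambda(\omega)\ge H^2/2>0=\Lambda(0)$.

Also $\Lambda'(\zeta)=-at\le0$. Since $\omega>0$, this forces $\zeta>0$, and hence $y<1$. By concavity and the inequality $\log(1/y)\le(1/y-y)/2$,
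$$
\frac{H^2}2\le\Lambda(\omega)\le\Lambda(\zeta)-\zeta\Lambda'(\zeta)=\frac{\zeta^2}2+\frac n2\Big(\log\frac1y-1+y\Big)\le\frac{\zeta^2}2\Big(1+\frac Wy\Big).
$$

**3. A barrier argument.** Suppose that $B>a$ at a point where $H<0$. Then $\omega=B+\zeta-at\ge\zeta+a(1-t)$. By Step 2,
$$H'^2=\frac{\omega^2}{H^2}\ge\frac y{1+W},\qquad \omega B\ge1-y+a^2(1-t).$$
Using $\omega'=-H'^2-\omega B$ and Step 1, we find
$$(B-a)'=1-H'^2-\omega B-Wt-a^2t\le y-\frac y{1+W}-\frac W{1+W}<0 .$$
So $B-a$ increases as $u$ decreases, and $B=-(\log H')'$ stays above a positive constant on a left half-line. Hence $H'(u)\to\infty$ as $u\to-\infty$.

However, $F(u)\ge\Pr(\lambda\chi^2_n\le1)\,\Phi(u-1)$, so $H(u)\ge u-O(1)$ as $u\to-\infty$. This is a contradiction, and therefore $B\le a$ wherever $H<0$. ∎
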